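# Nonintersecting Brownian Interfaces without Image Forces: A Logarithmic Departure from the Wishart Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ nonintersecting interfaces above an infinitely long substrate, in the potential $h^2/2+\alpha(\alpha-1)/(2h^2)$, with an inverse square mutual repulsion of strength $\frac\beta2(\frac\beta2-1)$. Nadal and Majumdar showed that the squared heights form a $\beta$-Wishart ensemble provided each interface is also repelled by the mirror images of the others. They noted that this force is unphysical and that the model is not integrable without it. We analyse the model without image forces for fixed $\alpha>1$ and $\beta>2$, as $N\to\infty$. We prove that (i) the ground state energy drops by $\frac{\beta-2}{\pi^2}N\ln N+O(N)$; (ii) the uppermost interface still follows the Tracy–Widom law; (iii) a logarithmic excess of interfaces builds up near the substrate, so that no subsequential limit there is the Wishart hard edge process; and (iv) the center of mass is asymptotically Gaussian with the Wishart variance, but is displaced by order $\ln N$ standard deviations.

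## I. Introduction

Nonintersecting elastic lines are a classical model of fibrous structures and domain walls [2]. They also describe steps on vicinal crystal surfaces, which repel each other with an inverse square potential [3]. Nadal and Majumdar [1] placed $N$ such lines above a substrate that induces the potential $h^2/2+\alpha(\alpha-1)/(2h^2)$. (We set their frequency $b$ to one.) They showed that on a long substrate the squared heights $x_i=h_i^2$ at a fixed point have the Wishart density

$$P_0(x_1,\dots,x_N)\propto \prod_i x_i^{\alpha-1/2}e^{-x_i}\prod_{i<j}|x_i-x_j|^\beta \tag{1}$$

with $\beta=2$. To reach other values of $\beta$ they added the pair potential

$$\frac{g}{(h_i-h_j)^2}+\frac{g}{(h_i+h_j)^2},\qquad g=\lambda(\lambda-1),\quad \lambda=\frac\beta2. \tag{2}$$

The first term is the physical step repulsion. The second couples a line to the mirror image of another. Nadal and Majumdar remark that it has no physical origin but is needed for integrability, and they return to $\beta=2$. This leaves a question: how much of the Wishart description is true of the physical model, in which only the first term is present?

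Later studies of these interfaces [4,5] and of fermions near a wall [6] use solvable ground states. Both edge limits of (1) are known for every $\beta$ [7,8]. For interacting trapped gases without an exact solution, Stéphan [9] gave semiclassical and numerical evidence for Tracy–Widom fluctuations. Inverse square repulsion next to a wall without images has been studied for classical particles [10–12]. The closest work is that of Hall, Hudson and van Meurs [11], who extend [10]. They construct the boundary layer of a chain at mechanical equilibrium, and find by formal matched asymptotics that its $i$-th spacing is $1-1/(\pi^2i)+o(1/i)$ in bulk units. We know of no earlier result for the fluctuating interfaces.

Throughout, $\alpha>1$ and $\beta>2$ are fixed, $N\ge2$, and the substrate is infinitely long. Averages in the physical model are written $\langle\cdot\rangle$, and the index $0$ refers to the Wishart model. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\alpha,\beta$ and on parameters declared fixed. We put

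$$\kappa=\frac{\beta-2}{\pi^2},\qquad \rho=\frac2\pi\sqrt{\frac N\lambda},\qquad \bar\rho(h)=\rho\sqrt{\Big(1-\frac{h^2}{4\lambda N}\Big)_+}\quad(h>0). \tag{3}$$

Here $\bar\rho$ is the quarter ellipse of mass $N$. Our results are the following.

- **Energy.** The free energy per unit length, which is the ground state energy $E$ of the associated Hamiltonian, is
$$E=E_0-\kappa N\ln N+O(N),\qquad E_0=N(\alpha+\tfrac12)+\lambda N(N-1). \tag{4}$$

- **Density.** Let $m(t)=\sum_i(x_i+t)^{-1}$, and set
$$q=\sqrt{t^2+4\lambda Nt},\qquad \bar m(t)=\int\frac{\bar\rho(h)\,dh}{h^2+t}=\frac{q-t}{2\lambda t},\qquad \ell(t)=\tfrac12\ln\big(N\min(t,N)\big).$$
Uniformly in $t\ge1/N$, that is, down to the spacing between interfaces,
$$\langle m(t)\rangle=\bar m+\frac{\bar m}{q}\big[\kappa\,\ell(t)+O(1)\big]. \tag{5}$$
In the Wishart model the same formula holds without the term $\kappa\ell$.

- **Maximal height.** Let $B$ be an independent $\mathrm{Beta}(E,E_0-E)$ variable. For every $N$, in the stochastic order,
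$$B\,x^0_{\max}\ \le_{\rm st}\ x_{\max}\ \le_{\rm st}\ x^0_{\max}. \tag{6}$$
As $N\to\infty$,
$$2^{2/3}\lambda^{-1/2}N^{1/6}\big(h_{\max}-2\sqrt{\lambda N}\big)\ \Rightarrow\ \mathrm{TW}_\beta. \tag{7}$$
Any fixed number of top heights have the same joint limit as in the Wishart model.

- **Minimal height.** The lowest height is of order $N^{-1/2}$, and the point processes $\{\rho h_i\}$ are tight. Every subsequential limit $\{z_i\}$ satisfies, for $r\ge1$,
$$\mathbb E\sum_i\frac{r^2}{r^2+z_i^2}=\frac{\pi r}2+\frac1{\pi^2}\Big(1-\frac2\beta\Big)\ln r+O(1). \tag{8}$$
It therefore differs from every dilation of the hard edge limit of (1), even if $\alpha$ in (1) is replaced by another value $\alpha'>1$.

- **Center of mass.** For $G_N=(h_1+\dots+h_N)/N$,
$$\langle G_N\rangle=\frac8{3\pi}\sqrt{\lambda N}-\frac{2\kappa}{\pi}\frac{\ln N}{\sqrt{\lambda N}}+O(N^{-1/2}), \tag{9}$$
$$\sqrt N\,\big(G_N-\langle G_N\rangle\big)\ \Rightarrow\ \mathcal N(0,2/\pi^2). \tag{10}$$
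The total variation distance between the physical and Wishart laws tends to one.

Thus, in (4) and (9), removing the images acts as if $\alpha$ were replaced by $\alpha-\kappa\ln N$.

The physical ground state is not known explicitly. We show that its ratio to the Wishart ground state is homogeneous, decreasing and Schur-convex, and that the logarithmic gradient of this ratio satisfies an equation that closes as $N\to\infty$. We also use familiar tools: loop equations [13,14], the generator approach to central limit theorems [15], semigroup proofs of correlation inequalities [16], and the differentiation device of Helffer and Sjöstrand [17].

Section II defines the model, compares it with the Wishart ensemble and proves (4). Section III treats the density, the two extreme heights and the center of mass. Section IV concludes. Three technical proofs are given in the appendices.

## II. The model

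### A. $N$ interacting interfaces

On the chamber $\mathcal C=\{0<h_1<\dots<h_N\}$, with Dirichlet boundary conditions (the Friedrichs extension), let

$$H=-\tfrac12\nabla^2+U,\qquad U=\sum_i\Big[\frac{h_i^2}2+\frac{\alpha(\alpha-1)}{2h_i^2}\Big]+\sum_{i<j}\frac g{(h_i-h_j)^2}.$$

Let $\Psi$ be its normalized ground state, which is unique, smooth and positive in $\mathcal C$. By the path integral argument of [1], $\Psi^2$ is the joint density of the heights on an infinitely long substrate. We take this as the definition of the model.

The Wishart Hamiltonian is

$$H_0=H+gW,\qquad W=\sum_{i<j}y_{ij}^{-2},\qquad y_{ij}=h_i+h_j.$$

Its ground state is $\Psi_0\propto\prod_i h_i^\alpha e^{-x_i/2}\prod_{i<j}(x_j-x_i)^\lambda$, with energy $E_0$. Since $0\le gW\le U$, the two operators have the same form domain. Gradients are always taken in the variables $h$. Three facts hold for both ground states.

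*Scale invariance.* The function $U-|h|^2/2$ is homogeneous of degree $-2$. Separating variables gives $\Psi=|h|^{E-N/2}e^{-|h|^2/2}$ times a function of $h/|h|$. Hence $p=\sum_i x_i$ has the law $\mathrm{Gamma}(E)$ and is independent of $x/p$.

*Poincaré inequality.* The function $U-|h|^2/2$ is convex on the convex set $\mathcal C$. By Brascamp and Lieb [18, Theorems 6.1 and 4.1], $e^{|h|^2/2}\Psi$ is then log-concave, and

$$\operatorname{Var}f\le\tfrac12\langle|\nabla f|^2\rangle. \tag{11}$$

*Integration by parts.* Put $\operatorname{Div}Z=\Psi^{-2}\nabla\cdot(\Psi^2Z)$ and

$$\mathcal L=\tfrac12\operatorname{Div}\nabla=\tfrac12\nabla^2+\nabla\ln\Psi\cdot\nabla.$$

Since $\langle U\rangle<\infty$, we have $\langle\operatorname{dist}(h,\partial\mathcal C)^{-2}\rangle<\infty$. So there are compactly supported Lipschitz cutoffs $\zeta_n\uparrow1$ with $\langle|\nabla\zeta_n|^2\rangle\to0$. It follows that, for a smooth vector field $Z$,

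$$\langle\operatorname{Div}Z\rangle=0\quad\text{whenever } Z\in L^2,\ \operatorname{Div}Z\in L^1. \tag{12}$$

All $L^p$ norms refer to the height distribution.

### B. Relation to the eigenvalues of a Wishart matrix

Define

$$\delta=E_0-E,\quad u=\ln\frac{\Psi}{\Psi_0},\quad v=\nabla u,\quad \omega_i=-h_iv_i,\quad I=\langle|v|^2\rangle.$$

We have $I<\infty$, because $\Psi$ has finite energy and $|\nabla\ln\Psi_0|^2\le C_NU$. Also $\mathcal L=\mathcal L_0+v\cdot\nabla$, where in the variables $x$

$$\mathcal L_0=\underbrace{\sum_i\big[2x_i\partial_{x_i}^2+(2\alpha+1-2x_i)\partial_{x_i}\big]}_{A_1}+\underbrace{4\lambda\sum_{i\ne j}\frac{x_i}{x_i-x_j}\,\partial_{x_i}}_{A_2}. \tag{13}$$

The Schrödinger equation for $\Psi$ reads

$$\mathcal L_0u+\tfrac12|v|^2=\delta-gW,\qquad\text{that is,}\qquad \tfrac12\operatorname{Div}v=\delta-gW+\tfrac12|v|^2. \tag{14}$$

Using $\Psi_0$ as a trial state for $H$, and averaging (14), we get

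$$0<g\langle W\rangle_0\le\delta=g\langle W\rangle-\tfrac12I. \tag{15}$$

The following comparison is proved in Appendix A. Let $T_k$ be the sum of the $k$ largest $x_i$.

**Proposition 1.**

(a) Everywhere in $\mathcal C$, $\ \omega_1/x_1\ge\dots\ge\omega_N/x_N\ge0$.

(b) The vector $x$ is stochastically smaller in the physical model than in the Wishart model.

(c) The ratio $T_k/p$ is stochastically larger in the physical model than in the Wishart model.

By scale invariance $e^u$ is homogeneous of degree $-\delta$. Euler's relation and part (a) give the pointwise bounds

$$\sum_i\omega_i=\delta,\qquad 0\le\frac{\omega_i}{x_i}\le\frac{\delta}{x_1+\dots+x_i}. \tag{16}$$

We also need an equation for $v$. Let $X=\sum_iF(h_i)$ with $F$ smooth, and put $\xi=F'$ and $w_i=\xi'(h_i)v_i$. Then, pointwise in $\mathcal C$,

$$\mathcal L(v\cdot\nabla X)=-v\cdot\nabla(\mathcal L_0X)-g\nabla X\cdot\nabla W-\sum_i\xi'(h_i)v_i^2+\operatorname{Div}w. \tag{17}$$

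To see this, let $K=-\operatorname{Hess}\ln\Psi_0$. Differentiating (14) gives $\mathcal Lv=Kv-g\nabla W$, where $\mathcal L$ acts on each component. Differentiating $\mathcal L_0X$ gives $K\nabla X=\mathcal L_0\nabla X-\nabla\mathcal L_0X$. By the product rule and the symmetry of $K$, the left side of (17) equals the first two terms on its right plus

$$\sum_i\big[\xi''v_i+2\xi'v_i\,\partial_i\ln\Psi_0+\xi'v_i^2+\xi'\partial_iv_i\big].$$

This sum is $\operatorname{Div}w-\sum_i\xi'v_i^2$.

### C. Ground state energy

In this subsection we prove (4), together with the bound $I=O(N)$. Every estimate applies to both models, with $v=0$ and $I=0$ in the Wishart case. We start from rough bounds proved in Appendix B. Let $n(r)=\#\{i:h_i\le r\}$.

**Proposition 2.** For all $r>0$,

$$\|n(r)\|_2\lesssim1+\sqrt N\,r,\qquad \Big\langle\sum_i\frac1{x_i}\Big\rangle\lesssim N,\qquad \Big\langle\sum_{i<j}\frac{\mathbf 1\{y_{ij}\le N^{-1/2}\}}{y_{ij}^2}\Big\rangle\lesssim N. \tag{18}$$

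**Fluctuations of the density.** Let $t\ne0$ with $\operatorname{Re}t\ge0$, and define $\bar m(t)$ by its integral. It satisfies $\lambda t\bar m^2+t\bar m=N$. Put

$$S_t=\sum_i\ln(x_i+t),\qquad \Delta=m-\bar m,\qquad D=m+\bar m+1/\lambda.$$

From (13),

$$\mathcal L_0S_t=2(\lambda tm^2+tm-N)+R=2\lambda t\Delta D+R,\qquad R=(2\alpha-1)m-\sum_i\frac{2(\lambda-1)t}{(x_i+t)^2}. \tag{19}$$

Let $M=\sum_i|x_i+t|^{-1}$. Then

$$|R|\lesssim M,\qquad|\nabla S_t|^2\le4M,\qquad|\nabla m|^2\le4M/|t|^2,$$

and $\langle M\rangle\lesssim N$ by (18). The numbers $1/\lambda$ and $(x+t)^{-1}$, $x\ge0$, all lie in one closed quadrant. Hence

$$|D|\gtrsim M+|\bar m|+1/\lambda\gtrsim M+\sqrt{N/|t|},\qquad \big|\langle|\Delta|^2D\rangle\big|\gtrsim A:=\langle|\Delta|^2|D|\rangle.$$

Apply (12) to $Z=\Delta^*\nabla S_t$, where $*$ denotes complex conjugation:

$$\big\langle\Delta^*(2\lambda t\Delta D+R+v\cdot\nabla S_t)\big\rangle+\tfrac12\langle\nabla m^*\cdot\nabla S_t\rangle=0.$$

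The Cauchy–Schwarz inequality gives $|t|A\lesssim\sqrt{A(N+I)}+N/|t|$. With $J=\sqrt{1+I/N}$, we conclude that

$$\langle|\Delta|^2|D|\rangle\lesssim\frac{J^2N}{|t|^2},\qquad\|\Delta\|_2\lesssim JN^{1/4}|t|^{-3/4}. \tag{20}$$

For $s>0$ let $\Theta(s)=\sum_ie^{-sh_i}$ and $\bar\Theta(s)=\int e^{-sh}\bar\rho\,dh$. By residues,

$$\Theta-\bar\Theta=-\frac1{\pi i}\oint z\,e^{-sz}\Delta(-z^2)\,dz,$$

where the contour bounds the sector $|\arg z|<\pi/4$. On it $-z^2$ is imaginary, so (20) applies. Using also $0\le\rho-\bar\rho(h)\le\rho h^2/(4\lambda N)$, we obtain

$$\|\Theta-\bar\Theta\|_2\lesssim J\Big(\frac{\sqrt N}s\Big)^{1/2},\qquad 0\le\frac\rho s-\bar\Theta\lesssim\frac{\rho}{Ns^3}. \tag{21}$$

**The image energy.** For $s\le\sqrt N$, (18) gives $\|\Theta\|_2\lesssim\sqrt N/s$. So $\langle\Theta^2\rangle=\bar\Theta^2+O(J(\sqrt N/s)^{3/2})$. For $N^{-1/2}\le r\le\sqrt N$ it follows that

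$$\int_{1/r}^{\sqrt N}s\,\langle\Theta(s)^2\rangle\,ds=\rho^2\ln(r\sqrt N)+O(JN).$$

The left side is $\langle\sum_{i,j}k(y_{ij})\rangle$, where $y^2k(y)=\int_{y/r}^{y\sqrt N}se^{-s}ds$. Its diagonal terms contribute $O(N)$ by (18). Moreover,

$$\big|y^2k(y)-\mathbf 1\{y\le r\}\big|\lesssim\min\Big(\frac yr,\frac ry\Big)+\min\Big(1,\frac1{y\sqrt N}\Big). \tag{22}$$

By (18), the pairs with $y_{ij}\le N^{-1/2}$ contribute $O(N)$ to $\langle W\rangle$, and so do the pairs in each dyadic shell above $N^{-1/2}$. The right side of (22) is summable over these shells, uniformly in $r\ge N^{-1/2}$. A change of weight of that size therefore costs $O(N)$. Finally, the pairs with $y_{ij}>\sqrt N$ contribute at most $N$ to $W$. Since $g\rho^2/2=\kappa N$, we have proved

$$g\Big\langle\sum_{i<j}\frac{\mathbf 1\{y_{ij}\le\sqrt t\}}{y_{ij}^2}\Big\rangle=\kappa N\ell(t)+O(JN),\qquad \frac1N\le t\le\infty. \tag{23}$$

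Take $t=\infty$ in both models and insert the result in (15). The logarithms cancel:

$$\tfrac12I\le g\langle W\rangle-g\langle W\rangle_0\lesssim\sqrt{N(N+I)}.$$

Hence

$$I=O(N),\qquad J=O(1),\qquad\delta=\kappa N\ln N+O(N). \tag{24}$$

This proves (4).

## III. Statistical properties of the model

### A. Average density of states

We prove (5). From now on $t\ge1/N$ is real. Define

$$\Omega_k(t)=\sum_i\frac{\omega_i}{(x_i+t)^k},\qquad\Omega=\Omega_1.$$

Then $v\cdot\nabla S_t=-2\Omega$, and $0\le\Omega_k\le\delta/t^k$ by (16). Since $q=t+2\lambda t\bar m$, Eq. (19) becomes

$$\mathcal LS_t=2q\Delta+2\lambda t\Delta^2+R-2\Omega. \tag{25}$$

The unknown ground state enters only through $\Omega$. To determine $\Omega$ we use (17) with $X=S_t$, so that $\xi(h)=2h/(h^2+t)$. Direct differentiation gives

$$v\cdot\nabla\mathcal L_0S_t=4q\Omega_2+\varepsilon,\qquad \varepsilon=8\lambda t\Delta\Omega_2+2(2\alpha-1)\Omega_2-8(\lambda-1)t\Omega_3,$$

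$$-\nabla S_t\cdot\nabla W=\frac4tW_t,\qquad W_t=\sum_{i<j}\frac{\theta_{ij}}{y_{ij}^2},\qquad\theta_{ij}=\frac{t(t+h_ih_j)}{(x_i+t)(x_j+t)}.$$

Therefore

$$-2\mathcal L\Omega+4q\Omega_2=\frac{4g}tW_t-\sum_i\xi'(h_i)v_i^2-\varepsilon+\operatorname{Div}w. \tag{26}$$

Here $\Omega$ is bounded, $w\in L^2$, and all terms other than $\mathcal L\Omega$ and $\operatorname{Div}w$ are integrable. Testing (26) against $\zeta_n^2\Omega$ bounds $\langle\zeta_n^2|\nabla\Omega|^2\rangle$ uniformly in $n$. So $\nabla\Omega\in L^2$. By (12) with $Z=\nabla\Omega+w$, the two derivative terms drop out when we average (26).

Since $|\xi'|\le2/t$, the sum in (26) has mean $O(N/t)$. We also have $t\Omega_3\le\Omega_2\le|v|\sqrt m/t$. Hence, by (18), (20) and (24),

$$\langle|\varepsilon|\rangle\lesssim\sqrt{I\langle\Delta^2m\rangle}+\sqrt{I\langle m\rangle}/t\lesssim N/t.$$

Next, $|\theta_{ij}-\mathbf 1\{y_{ij}\le\sqrt t\}|\lesssim\min(y_{ij}/\sqrt t,\sqrt t/y_{ij})$. So (23) and the remark after (22) give $g\langle W_t\rangle=\kappa N\ell+O(N)$. Using $\bar m'(t)=-N/(tq)$, we find

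$$\langle\Omega_2(t)\rangle=-\bar m'(t)\,[\kappa\ell(t)+O(1)].$$

Now $\Omega(t)=\int_t^\infty\Omega_2$. Also $\bar m\asymp\min(\sqrt{N/t},N/t)$, which gives $\int_t^\infty\bar m\,\ell'\lesssim\bar m(t)$. An integration by parts yields

$$\langle\Omega(t)\rangle=\bar m\,[\kappa\ell(t)+O(1)]. \tag{27}$$

Finally we average (25), whose left side has mean zero. By (20),

$$t\langle\Delta^2\rangle\lesssim \frac{N}{t(\bar m+1/\lambda)}=\lambda\bar m.$$

By (18) and the bound $m\le N/t$, we have $\langle|R|\rangle\lesssim\langle m\rangle\lesssim\bar m$. Thus $q\langle\Delta\rangle=\langle\Omega\rangle+O(\bar m)$, which is (5). In the Wishart model $\Omega=0$, and the logarithm is absent.

### B. Maximal height of the interfaces

Proposition 1(b) gives $T_k\le_{\rm st}T_k^0$. In each model $T_k$ is the product of the independent variables $p$ and $T_k/p$. A $\mathrm{Gamma}(E)$ variable has the law of $B$ times an independent $\mathrm{Gamma}(E_0)$ variable. So Proposition 1(c) gives $BT_k^0\le_{\rm st}T_k$. The case $k=1$ is (6).

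We recall the result of Ramírez, Rider and Virág [7, Theorem 1.4] in our normalization. For fixed $k$, the variables

$$\frac{4\lambda N-x^0_{N-j}}{2^{4/3}\lambda N^{1/3}},\qquad 0\le j<k,$$

converge jointly in law to the lowest eigenvalues $\Lambda_0,\dots,\Lambda_{k-1}$ of the stochastic Airy operator, and $\mathrm{TW}_\beta=-\Lambda_0$. Together with the bound $\operatorname{Var}_0h_N\le\frac12$ from (11), this gives $\langle x_N\rangle_0=O(N)$.

By Proposition 1(b) and Strassen's theorem, we can couple the two models so that $x_i\le x_i^0$ for all $i$. Since $\mathbb EB=1-\delta/E_0$,

$$\mathbb E\sum_{j<k}\big|x^0_{N-j}-x_{N-j}\big|=\langle T_k\rangle_0-\langle T_k\rangle\le\frac\delta{E_0}\langle T_k\rangle_0\lesssim k\ln N.$$

This is negligible on the scale $N^{1/3}$, so the two models have the same joint limit. Taking square roots gives (7).

### C. Minimal height of the interfaces

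By (18), $\langle(Nx_1)^{-1}\rangle$ is bounded, so $h_1$ is not much smaller than $N^{-1/2}$. Conversely, $h_1\ge2/s$ implies $\Theta(2s)\le e^{-2}\Theta(s)$, whereas $\bar\Theta(2s)\ge\frac12\bar\Theta(s)$ because $\bar\rho$ is decreasing. By (21) and Chebyshev's inequality,

$$\operatorname{Prob}(h_1\ge2/s)\lesssim s/\sqrt N,\qquad 1\le s\le\sqrt N.$$

Hence $\sqrt Nh_1$ is tight in $(0,\infty)$.

The first bound in (18) shows that the point processes $\{\rho h_i\}$ are tight and that their counts on bounded intervals are uniformly integrable. It also shows that $\sum_{\rho h_i>a}(\rho h_i)^{-2}$ has mean $O(1/a)$ for $a\ge1$. Along a convergent subsequence, the left side of (8) is therefore the limit of $t\langle m(t)\rangle$ at $t=r^2/\rho^2\ge1/N$. For this $t$,

$$t\bar m\to\frac{\pi r}2,\qquad\frac{t\bar m}q\to\frac1\beta,\qquad\ell(t)=\ln r+O(1).$$

So (5) gives (8).

For the Wishart ensemble with any $\alpha'>1$, the same argument gives (8) without the logarithm. A nontrivial dilation would change the linear term. This proves that the limits differ.

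The coefficient of $\ln r$ in (8) tends to $1/\pi^2$ as $\beta\to\infty$. This agrees with the excess obtained by summing the classical spacings $1-1/(\pi^2i)$ of [11]. The fluctuations of the lines reduce it by the factor $1-2/\beta$.

### D. Center of mass

#### 1. Mean

We use $h=\frac1\pi\int_0^\infty\big[1-\frac t{h^2+t}\big]t^{-1/2}dt$, which gives

$$N\Big(\langle G_N\rangle-\frac8{3\pi}\sqrt{\lambda N}\Big)=-\frac1\pi\int_0^\infty t^{1/2}\langle\Delta(t)\rangle\,dt.$$

By (18), the range $t<1/N$ contributes $O(N^{-1/2})$. On the remaining range we insert (5). Note that

$$\frac{t^{1/2}\bar m}q=\frac{t^{-1/2}-(t+4\lambda N)^{-1/2}}{2\lambda},\qquad\int_0^\infty\frac{t^{1/2}\bar m}q\,dt=2\sqrt{\frac N\lambda}.$$

Replacing $\ell(t)$ by $\ln N$ costs at most a multiple of $\int_0^Nt^{-1/2}\ln(N/t)\,dt=4\sqrt N$. This proves (9).

The Wishart mean is given by (9) without the logarithm. In both models $\operatorname{Var}G_N\le1/(2N)$ by (11). By Chebyshev's inequality, the total variation distance between them is $1-O(\ln^{-2}N)$.

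#### 2. Fluctuations

We prove a more general statement. Fix $F\in C^1[0,\infty)$ with bounded derivative, and write

$$F(2\cos\tfrac\varphi2)=\frac{a_0}2+\sum_{k\ge1}a_k\cos k\varphi,\qquad 0\le\varphi\le\pi.$$

Then $X=\sum_iF(h_i/\sqrt{\lambda N})$ satisfies

$$X-\langle X\rangle\ \Rightarrow\ \mathcal N(0,\sigma_F^2),\qquad\sigma_F^2=\frac1{2\beta}\sum_{k\ge1}ka_k^2. \tag{28}$$

The difficulty is that the term $\Omega$ in (25) is of order $\ln N$, which is larger than the fluctuations we seek. Appendix C shows that it is nevertheless asymptotically deterministic.

**Proposition 3.** For fixed $\tau>0$, $\ \operatorname{Var}\Omega(\tau N)\lesssim N^{-1/4}\ln^3N$.

Take $t=\tau N$. By (11), $\operatorname{Var}m$ and $\operatorname{Var}R$ are $O(N^{-2})$. By (5), $\langle\Delta\rangle=O(\ln N/N)$, so $t\langle\Delta^2\rangle\to0$. Subtracting the mean from (25), we obtain

$$\tfrac12\mathcal LS_t=q\,(m-\langle m\rangle)+o(1)\quad\text{in }L^1.$$

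First let $X=\sum_lc_l\,q(t_l)\,m(t_l)$, a finite sum with fixed real $c_l$ and fixed ratios $t_l/N$. Put $S=\frac12\sum_lc_lS_{t_l}$ and $\tilde X=X-\langle X\rangle$. Then $\tilde X=\mathcal LS+o(1)$, and (12) gives

$$\langle\tilde Xe^{is\tilde X}\rangle=-\frac{is}2\big\langle e^{is\tilde X}\,\nabla X\cdot\nabla S\big\rangle+o(1). \tag{29}$$

The quantity $\nabla X\cdot\nabla S$ is the empirical average of a fixed bounded continuous function of $h_i/\sqrt{\lambda N}$. By (21), the empirical law of these points converges in probability to the quarter circle law on $[0,2]$. In the variable $h=2\sqrt{\lambda N}\cos\frac\varphi2$, that law is $\frac2\pi\sin^2\frac\varphi2\,d\varphi$.

For $t=\lambda N(1-z)^2/z$ with $0<z<1$, we have

$$\frac q{h^2+t}=1+2\sum_{k\ge1}(-z)^k\cos k\varphi,\qquad\tfrac12\ln(h^2+t)=\text{const}-\sum_{k\ge1}\frac{(-z)^k}k\cos k\varphi.$$

So $S$ has the cosine coefficients $-a_k/(2k)$. Since $(dh/d\varphi)^2=\lambda N\sin^2\frac\varphi2$, we find that in $L^1$

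$$-\tfrac12\nabla X\cdot\nabla S\ \to\ \frac1{2\pi\lambda}\int_0^\pi\Big(\sum_kka_k\sin k\varphi\Big)\Big(\sum_ka_k\sin k\varphi\Big)d\varphi=\sigma_F^2.$$

By (29), the characteristic function $\chi_N$ of $\tilde X$ satisfies $\chi_N'(s)=-\sigma_F^2s\chi_N(s)+o(1)$, locally uniformly in $s$. This proves (28) for linear combinations of the functions $y\mapsto(y^2+\tau)^{-1}$, $\tau>0$.

The derivatives of these combinations are dense in $L^2$ of the quarter circle law, by uniqueness of the Stieltjes transform. By (11), the upper limit of $\operatorname{Var}X$ is at most a constant times the squared norm of $F'$ in that space. The same is true of $\sigma_F^2$, by Parseval's identity. So (28) extends to the stated class.

For $F(y)=y$ we have $|a_k|=8/[\pi(4k^2-1)]$, and hence $\sigma_F^2=2/(\lambda\pi^2)$. Since $\sqrt NG_N=\sqrt\lambda\,X$, this proves (10).

## IV. Conclusion

For $\alpha>1$ and $\beta>2$, the Wishart ensemble describes the fluctuations of the physical interfaces at the upper edge and on macroscopic scales. It does not describe the interfaces near the substrate. Without the image forces, each unit of logarithmic distance from the substrate holds an extra $(1-2/\beta)/\pi^2$ interfaces, in the smoothed sense of (8). This excess displaces the center of mass enough to make the two laws asymptotically singular.

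We have not proved that the limit at the substrate is unique, and we have no formula for the law of its lowest point. Spacings in the bulk and substrates of finite length were not considered. The attractive case $\beta<2$ needs a further argument, since the convexity behind (11) and the positivity used in Appendix B both fail there.

## Appendix A: Comparison with the Wishart ensemble

We prove Proposition 1. On the closed chamber $0\le x_1\le\dots\le x_N$, use the coordinates $\sigma_k=x_1+\dots+x_k$. Write $x\preceq x'$ if $\sigma_k(x)\le\sigma_k(x')$ for all $k$. Let $\mathcal K$ be the cone of bounded continuous $f\ge0$ that are decreasing for this order. It is closed under products.

We have $\partial_{\sigma_k}=\partial_{x_k}-\partial_{x_{k+1}}$ for $k<N$, and $\partial_{\sigma_N}=\partial_{x_N}$. So for differentiable $f$ the monotonicity means

$$\partial_{x_1}f\le\dots\le\partial_{x_N}f\le0. \tag{A1}$$

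Equivalently, the symmetric extension of $f$ is decreasing in each variable and Schur-convex [19, 3.A.8]. Schur-convex means that $f$ does not decrease when two coordinates are spread apart at fixed sum.

**The semigroup of $A_1$ preserves $\mathcal K$.** Under $A_1$ the coordinates move independently. At time $s$, a coordinate started at $x$ has the law of

$$(1-e^{-2s})\,\mathrm{Gamma}(\alpha+\tfrac12+\Pi),$$

where $\Pi$ is Poisson with mean $x/(e^{2s}-1)$. Both the Poisson and the Gamma step are stochastically increasing. Both also preserve Schur-convexity, by the following classical argument (see [19, Section 3.J]).

Take two coordinates and condition on the sum of their outputs, whose law depends only on the sum of the inputs. The split is binomial in the first step and beta in the second. After folding about the midpoint, it has monotone likelihood ratio in the imbalance of the inputs, because $\cosh(ay)/\cosh(by)$ increases in $y\ge0$ when $a\ge b\ge0$. So spreading the inputs spreads the outputs stochastically.

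**The flow of $A_2$ preserves $\mathcal K$.** (For related results on zeros of polynomials see [20].) Along this flow $\prod_i x_i$ is constant and $p$ grows linearly. The Vandermonde determinant does not decrease, since in the variables $h$ this is the gradient flow of $\lambda$ times its logarithm. So the flow stays in the open chamber. It extends continuously to the closure, because symmetric polynomials evolve linearly under it.

In the coordinates $\sigma$ the flow reads

$$\dot\sigma_k=2\lambda k(k-1)+4\lambda\sum_{i\le k<j}\psi(x_i,x_j),\qquad\psi(a,b)=-\frac a{b-a}.$$

For $0<a<b$, the derivative $\partial_a\psi=-b/(b-a)^2$ is decreasing in $a$, and $\partial_b\psi=a/(b-a)^2$ is positive and decreasing in $b$. Hence $\partial\dot\sigma_k/\partial\sigma_l\ge0$ for $l\ne k$. By Kamke's theorem [21, Chapter 3], a vector field with this property on a convex open set generates an order-preserving flow.

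**The semigroup $P_s=e^{s\mathcal L_0}$ preserves $\mathcal K$.** Both $A_1$ and $A_2$ preserve the finite-dimensional space of symmetric polynomials of degree at most $k$. By Lie's product formula, the symmetric moments of the kernels $(e^{sA_1/n}e^{sA_2/n})^n$ converge to those given by $e^{s\mathcal L_0}$.

On functions of $p$, the operator $\mathcal L_0$ is $2p\partial_p^2+(2E_0-2p)\partial_p$. So the limiting moments of $p$ are those of a Poisson mixture of Gamma laws, which has an exponential tail. The moment problem is therefore determinate. The kernels converge weakly to a kernel that is weakly continuous in its starting point and preserves both $\mathcal K$ and the Wishart law. It agrees with $P_s$ on symmetric polynomials, hence on all of $L^2(\Psi_0^2)$.

**Proof of (a).** The derivatives $\partial_{x_i}W=-h_i^{-1}\sum_{j\ne i}y_{ij}^{-3}$ satisfy (A1). So $W^{(n)}=\min(W,n)$ and $e^{sgW^{(n)}}$ belong to $\mathcal K$. By Trotter's formula, $e^{s(\mathcal L_0+gW^{(n)})}1$ lies in the $L^2(\Psi_0^2)$ closure of $\mathcal K$. Normalize it and let $s\to\infty$. We find that this closure contains $\Psi^{(n)}/\Psi_0$, where $\Psi^{(n)}$ is the ground state of $H_0-gW^{(n)}$.

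These operators are at least $H$, and testing with $\Psi$ shows that their ground state energies tend to $E$. So $\Psi^{(n)}$ is a minimizing sequence for $H$. Since $H$ has a spectral gap, $\Psi^{(n)}\to\Psi$ in $L^2$. Thus $e^u$ lies in the closure of $\mathcal K$. Being smooth, it satisfies (A1). As $\omega_i/x_i=-2\partial_{x_i}u$, this is (a).

**Proof of (b) and (c).** Let $G\in\mathcal K$, and let $f$ be smooth and bounded with $\langle|\nabla f|^2\rangle_0<\infty$. Then

$$\operatorname{Cov}_0(f,G)=2\int_0^\infty\Big\langle\sum_ix_i\,\partial_{x_i}f\,\partial_{x_i}P_sG\Big\rangle_0ds,$$

and $P_sG$ satisfies (A1) almost everywhere.

If $f$ is increasing in each coordinate, the integrand is nonpositive.

If $f=\chi(T_k/p)$ with $\chi$ smooth and increasing, the sum equals $\chi'$ times the covariance of the two sequences $\mathbf 1\{i>N-k\}$ and $\partial_{x_i}P_sG$ under the probability weights $x_i/p$. Both sequences increase with $i$, so the integrand is nonnegative.

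Finally, $e^{2u}$ is an $L^1(\Psi_0^2)$ limit of elements of $\mathcal K$, and $\operatorname{Cov}_0(f,e^{2u})=\langle f\rangle-\langle f\rangle_0$. The two cases give (b) and (c). ∎

## Appendix B: Bounds near the substrate

We prove Proposition 2 by a local virial identity. Fix $a\ge N^{-1/2}$ and let $\xi(h)=h/(h+a)$. Transport $\Psi$ unitarily by the map $h_i\mapsto h_i+\epsilon\xi(h_i)$, which preserves the chamber for small $|\epsilon|$. The $\epsilon$-derivative of the transported potential is bounded by a multiple of $U$, so the energy may be differentiated under the integral. It is stationary at $\epsilon=0$. With $b_i=\partial_i\ln\Psi$, this says

$$\Big\langle\sum_i\xi(h_i)\partial_iU\Big\rangle=\Big\langle\sum_i\big(\xi'b_i^2+\tfrac12\xi''b_i\big)\Big\rangle\ge-\frac a4\Big\langle\sum_i(h_i+a)^{-4}\Big\rangle,$$

where we completed the square. Define

$$Q=\sum_{i<j}\frac a{(h_i+a)(h_j+a)(h_j-h_i)^2}.$$

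Evaluating the left side of the identity gives

$$\Big\langle\sum_i\frac{\alpha(\alpha-1)}{x_i(h_i+a)}+2gQ\Big\rangle\le\Big\langle\sum_ih_i\Big\rangle+\frac a4\Big\langle\sum_i(h_i+a)^{-4}\Big\rangle.$$

In the Wishart model the image force only adds a positive term on the left.

We have $\langle\sum_ih_i\rangle\le\sqrt{N\langle p\rangle}\le\sqrt{NE_0}\lesssim N^{3/2}$. Also $Q\ge a\sum_j(j-1)(h_j+a)^{-4}$, so the last term is at most $g\langle Q\rangle+O(a^{-3})$. Therefore

$$\Big\langle\sum_{h_i\le a}\frac1{x_i}\Big\rangle+\Big\langle\sum_{i<j,\ h_j\le a}\frac1{(h_j-h_i)^2}\Big\rangle\lesssim aN^{3/2}. \tag{B1}$$

By Jensen's inequality for consecutive gaps, the second sum is at least $(n(a)-1)_+^3/a^2$. This gives the first bound in (18). The third bound follows from (B1) at $a=N^{-1/2}$. So does the second, once the heights above $N^{-1/2}$ are summed in dyadic shells using the first bound. ∎

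## Appendix C: Fluctuations of $\Omega$

We prove Proposition 3. All bounds are uniform in $t\ge\tau N$.

The terms of (26) that come from the immediate vicinity of the substrate are not small, but they cancel against the exact equation (14). Subtracting

$$0=\frac4t\big(gW-\delta-\tfrac12|v|^2\big)+\operatorname{Div}\frac{2v}t$$

from (26), we obtain

$$-2\mathcal L\Omega+4q\Omega_2=\frac{4\delta}t-\mathcal E+\operatorname{Div}\tilde w,\qquad\mathcal E=\varepsilon+\frac{4g}t(W-W_t)+\sum_i\eta_iv_i^2. \tag{C1}$$

Here $\tilde w_i=\eta_iv_i$, and

$$\eta_i=\xi'(h_i)-\frac2t,\qquad|\eta_i|\le\frac{6x_i}{t(x_i+t)}.$$

We claim that

$$\big\langle|\mathcal E-\langle\mathcal E\rangle|\big\rangle\lesssim N^{-1/4}\ln^2N. \tag{C2}$$

**First term.** By (16), (20) and (24),

$$\langle|\varepsilon|\rangle\lesssim\frac\delta t\|\Delta\|_2+\frac\delta{t^2}\lesssim N^{-1/2}\ln N.$$

**Second term.** With $c_{ij}=h_ih_j/y_{ij}^2$, the pair kernel of $W-W_t$ is

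$$\frac{1-\theta_{ij}}{y_{ij}^2}=\frac{t(1-3c_{ij})+h_ih_jc_{ij}}{(x_i+t)(x_j+t)}.$$

Its gradient is $O(1/(ty_{ij}))$. By the Cauchy–Schwarz inequality, $|\nabla(W-W_t)|^2\lesssim NW/t^2$. By (11) and (23), the second term of $\mathcal E$ has variance $O(N^{-2}\ln N)$.

**Third term.** Let $r=N^{1/4}$. The heights $h_i\le2r$ contribute at most $O(r^2I/t^2)=O(N^{-1/2})$ in mean. For the others, write $v_i^2=\omega_i\cdot\omega_i/x_i$ and use (16):

$$\sum_{h_i>2r}|\eta_i|v_i^2\le\frac{6\delta^2}{t\,\max(T,r^2)},\qquad T=\sum_{h_j\le2r}x_j.$$

To bound $T$ from below, take

$$f(y)=e^{-y}(e^{-y}-e^{-2})(1-e^{-y})^2\le y^2\,\mathbf 1\{y\le2\},\qquad\int_0^\infty f=\frac1{12}-\frac{e^{-2}}3>0.$$

This is a combination of four exponentials. By (21), $\sum_jf(h_j/r)$ differs from $\rho r\int f\asymp N^{3/4}$ by $O(N^{3/8})$ in $L^2$. Hence $T\gtrsim N^{5/4}$ outside an event of probability $O(N^{-3/4})$, and so $\langle1/\max(T,r^2)\rangle\lesssim N^{-5/4}$. Since $\delta^2/t\lesssim N\ln^2N$, this completes the proof of (C2).

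**Variance of $\Omega$.** Let $V(t)=\operatorname{Var}\Omega(t)$. Then $V'=-2\operatorname{Cov}(\Omega_2,\Omega)$ and $V(\infty)=0$. Multiply (C1) by $\Omega-\langle\Omega\rangle$ and use (12):

$$\langle|\nabla\Omega|^2\rangle-2qV'=-\operatorname{Cov}(\mathcal E,\Omega)-\langle\tilde w\cdot\nabla\Omega\rangle.$$

We have $0\le\Omega\le\delta/t$ and $\langle|\tilde w|^2\rangle\lesssim N/t^2$. Absorbing the gradient and using (C2), we get

$$-2qV'\lesssim\frac\delta t\,N^{-1/4}\ln^2N+\frac N{t^2}.$$

Since $q\ge t$, integration from $\tau N$ to $\infty$ gives $V(\tau N)\lesssim N^{-1/4}\ln^3N$. ∎
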